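\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\def\T{\intercal}
\def\E{\mathbb{E}}
\def\tr{\mathrm{tr}}
\def\cS{\mathcal{S}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the POET-TME convergence rates in elliptical factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One step of Tyler's iteration, followed by factor-adjusted regularization, estimates a large scatter matrix and its inverse at sub-Gaussian rates from heavy-tailed elliptical data. This is the main theorem of \citet{XMWF}. We give a short, self-contained proof of its five bounds in the full range $\log d=o(n)$. A single reweighting lemma handles the estimated center and the estimated denominators. A congruence between the estimated and true low-rank parts replaces the eigenvector perturbation analysis, so no gap between the spiked eigenvalues is needed. The same tools show that the original spatial-sign pilot is accurate only after rescaling, and that normalizing the trace removes the unknown scale.

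{\it keywords}: Elliptical distribution; Factor model; POET; Tyler's M-estimator.
\end{abstract}

\section{Introduction}
When the dimension $d$ exceeds the sample size $n$, estimating a covariance matrix requires structure. Sparsity of the matrix leads to thresholding \citep{BL,RLZ}, and sparsity of its inverse leads to CLIME \citep{CLL} or the graphical lasso (GLASSO; see \citealp{RWRY}). For data driven by a few pervasive factors, \citet{FLM} introduced POET, which sets the leading principal components aside before thresholding. \citet{FLW} reduced its analysis to three error bounds, for an initial matrix, its leading eigenvalues and its leading eigenvectors. \citet{FWZ} derived the last two from the first, using an $\ell_\infty$ eigenvector perturbation theorem.

For heavy-tailed elliptical data, the remaining task is to find a good initial matrix. \citet{DZ} divide each observation by the length of its projection away from the estimated factors. \citet{XMWF} instead take one step of the iteration of \citet{Tyler}, starting from a pilot precision matrix built from spatial signs. Their main result, Theorem 5, gives five rates for the resulting POET-TME estimators. Its proof passes through eight lemmas and an entrywise eigenvector analysis. It also imports a Bahadur expansion from \citet{ZWF}, three lemmas from \citet{DLZ}, and the two generic POET theorems of \citet{FLW}. More recently, \citet{XWF} used a cross-fitted Tyler step for inference on leading eigenpairs, and showed that the thresholded sign pilot is consistent up to a scalar. See also \citet[Chapter 3]{Feng}.

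In this paper, we prove the theorem without those lemmas or imported results. There are two main observations. First, the spatial median and the Tyler step are both built from averages of independent variables with weights close to one. One lemma controls all such averages, however the weights depend on the data. Second, the eigenvector equation shows directly that the estimated loading matrix is $TB$, where $B$ is a true loading matrix and $T$ is close to the identity. The POET estimator is therefore congruent to a small spectral-norm perturbation of its target, and can be inverted at once. The outside tools are the inequalities of Bernstein and Weyl, Gaussian integration by parts (for the pilot), and Brouwer's theorem (for GLASSO).

Several ingredients are known. Reading the eigenvector equation as an identity up to rotation is classical in factor analysis \citep{Bai}, and perturbation by congruence is familiar in numerical linear algebra \citep{EI}. For the spatial median, \citet{XWF} also obtain curvature from radial independence, and \citet{ZWF} also obtain a coordinatewise bound from the estimating equation. Lemma \ref{sparse} collects the standard arguments for thresholding, CLIME and GLASSO, with proofs for completeness.

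Two points in the original formulation need care. Its residual matrix is singular, although the precision bounds refer to its inverse. Also, its sign pilot meets the theorem's accuracy hypothesis only after rescaling (Remark \ref{bias}). We therefore allow a wider class of residuals and pilots, which contains the original choices and on which the hypotheses can be met.

Section 2 treats the regularization step and the pilot. Section 3 states the main theorem, and Section 4 concludes. The proofs are in the Appendix.

\textit{Notation:} For a matrix, $\|\cdot\|_{\max}$, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{1,1}$ are the entrywise maximum, spectral, Frobenius and entrywise $\ell_1$ norms. The largest absolute column and row sums are $\|\cdot\|_1$ and $\|\cdot\|_\infty$, so that $\|M\|_2^2\le\|M\|_1\|M\|_\infty$. We put $\|M\|_\Sigma=d^{-1/2}\|\Sigma^{-1/2}M\Sigma^{-1/2}\|_F$ and order eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$. The positive constants $c,C$ do not depend on $n,d$ and may change between occurrences, and $x\lesssim y$ means $x\le Cy$. Inequalities are asserted for large $n$, and ``w.h.p.'' means with probability tending to one. Finally,
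\[
w_n=\sqrt{\frac{\log d}{n}}+\sqrt{\frac{\log n}{n}}.
\]

\section{Matrix Estimation based on a Spatial-sign Pilot}
\subsection{Generic POET under an entrywise bound}
We observe independent copies
\[
X_i=\mu+\xi_i\Sigma_0^{1/2}U_i,\qquad 1\le i\le n,
\]
where $U_i$ is uniform on the unit sphere of $\mathbb R^d$, $\xi_i>0$ is independent of $U_i$, and $\tr(\Sigma_0)=d$. Let $V_0=\Sigma_0^{-1}$, and let $\Gamma_m$ hold the $m$ leading orthonormal eigenvectors of $\Sigma_0$. Define
\[
r_i=\|X_i-\mu\|_2,\quad \zeta_1=\E(r_i^{-1}),\quad \nu_i=(\zeta_1r_i)^{-1},\quad s_i=(X_i-\mu)/r_i,\quad S=\E(s_is_i^\T).
\]
The following conditions are implied by Assumptions 1--3 of \citet{XMWF}.

\begin{assumption}\label{a1}
The integer $m\ge1$ is fixed and $n\le d$. Moreover, $\lambda_j(\Sigma_0)\asymp d$ for $j\le m$, and $c\le\lambda_j(\Sigma_0)\le C$ for $j>m$.
\end{assumption}
\begin{assumption}\label{a2}
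$\max_j\Sigma_{0,jj}\le C$.
\end{assumption}
\begin{assumption}\label{a3}
The sub-Gaussian norm $\|\nu_i\|_{\psi_2}$ is bounded, and $\|S\|_2\le1-\psi$ for a constant $\psi>0$.
\end{assumption}

Fix any decomposition $\Sigma_0=BB^\T+R$ with $B\in\mathbb R^{d\times m}$ and $0\preceq R\preceq CI$. This covers the singular residual of \citet{XMWF}, obtained by deleting the top $m$ eigenvalues, as well as the nonsingular residual of an approximate factor model. By Weyl's inequality and Assumptions \ref{a1}--\ref{a2}, the matrix $\Sigma=\Sigma_0$ satisfies
\begin{equation}\label{model}
\Sigma=BB^\T+R\succeq cI,\qquad 0\preceq R\preceq CI,\qquad B^\T B\succeq cdI,\qquad \|B\|_{\max}\le C.
\end{equation}
Write $\Omega=R^{-1}$ when the inverse exists. For $v\in[0,1]$, with $0^0=0$, let
\[
m_d=\max_j\sum_k|R_{jk}|^v,\qquad M_d=\max_j\sum_k|\Omega_{jk}|^v.
\]
The quadratic forms of $R$ and $\Sigma$ agree on $\ker B^\T$, so $\tr(R)\ge c(d-m)$. Hence $\|R\|_{\max}\ge c$ and $m_d\ge c$. Also $\Omega\succeq cI$, so $M_d\ge c$.

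\begin{assumption}\label{a4}
The matrix $R$ is invertible. (For CLIME) $\|\Omega\|_\infty\le C$. (For GLASSO) Each row of $\Omega$ has a bounded number of nonzero entries. With $\cS$ the support of $\Omega$ and $H=R\otimes R$,
\[
\|R\|_\infty+\|(H_{\cS\cS})^{-1}\|_\infty\le C,\qquad \|H_{\cS^c\cS}(H_{\cS\cS})^{-1}\|_\infty\le1-\alpha
\]
for a constant $\alpha\in(0,1)$.
\end{assumption}
This is Assumption 4 of \citet{XMWF}. The last inverse is missing from their display but is present in their proof.

Given an input $A\succeq0$, let $\hat\Lambda$ and $\hat\Gamma$ hold its $m$ leading eigenvalues and eigenvectors, and put $\hat B=\hat\Gamma\hat\Lambda^{1/2}$ and $\hat R=A-\hat B\hat B^\T\succeq0$. A thresholded residual $\hat R^\tau$ is a symmetric matrix that keeps the diagonal of $\hat R$, sets off-diagonal entries of modulus at most $\tau$ to zero, and moves the others by at most $\tau$. To estimate $\Omega$, CLIME computes
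\[
\hat\Omega^1\in\arg\min\{\|V\|_{1,1}:\|\hat RV-I\|_{\max}\le\tau\}
\]
and forms a symmetric $\hat\Omega$ by keeping the entry of smaller modulus from each transposed pair. GLASSO takes
\[
\hat\Omega=\arg\min_{V\succ0}\{\tr(\hat RV)-\log\det V+\tau\|V\|_{1,1}\}.
\]
The scatter and precision estimators are
\[
\mathcal P(A)=\hat B\hat B^\T+\hat R^\tau,\qquad
\mathcal V(A)=\hat\Omega-\hat\Omega\hat B(I+\hat B^\T\hat\Omega\hat B)^{-1}\hat B^\T\hat\Omega.
\]
The next result is deterministic. It takes the place of the eigenvector analysis and of Theorems 2.1--2.2 of \citet{FLW}.

\begin{theorem}\label{generic}
Let $\Sigma$ satisfy \eqref{model}, and let $A\succeq0$ satisfy $\|A-\Sigma\|_{\max}\le\eps$, where $d^{-1/2}\le\eps\to0$. Take $\tau$ to be a sufficiently large constant multiple of $\eps$.
\begin{itemize}
\item[(a)] $\|\hat R-R\|_{\max}\lesssim\eps$ and $\|\mathcal P(A)-\Sigma\|_\Sigma\lesssim d^{1/2}\eps^2+\eps^{1-v}m_d$.
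\item[(b)] If $\eps^{1-v}m_d\to0$, then $\|\mathcal P(A)^{-1}-\Sigma^{-1}\|_2\lesssim\eps^{1-v}m_d$.
\item[(c)] If Assumption \ref{a4} holds and $\eps^{1-v}M_d\to0$, then $\|\mathcal V(A)-\Sigma^{-1}\|_{\max}\lesssim\eps$ and $\|\mathcal V(A)-\Sigma^{-1}\|_2\lesssim\eps^{1-v}M_d$.
\end{itemize}
\end{theorem}

From now on, $\tau$ is a sufficiently large multiple of $w_n$. We keep the sparsity conditions of \citet[Theorems 2 and 3]{XMWF}, through which their Theorem 5 is derived. Thus $w_n^{1-v}m_d\to0$ whenever $\mathcal P$ is inverted. Whenever $\mathcal V$ is used, Assumption \ref{a4} holds and $w_n^{1-v}M_d\to0$.

\subsection{The spatial-sign pilot}
Let $\hat\mu$ be a spatial median, that is, a minimizer of $y\mapsto\sum_i\|X_i-y\|_2$, and let
\[
\hat\Sigma_0=\frac dn\sum_{i=1}^n\frac{(X_i-\hat\mu)(X_i-\hat\mu)^\T}{\|X_i-\hat\mu\|_2^2}.
\]
The pilots of \citet{XMWF} are $\hat V_S=\mathcal P(\hat\Sigma_0)^{-1}$, with $a_n=w_n^{1-v}m_d$, and $\hat V_S=\mathcal V(\hat\Sigma_0)$, with $a_n=w_n^{1-v}M_d$. Put
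\[
\gamma=\E(d/\|g\|_2^2),\qquad g\sim N(0,\Sigma_0).
\]
This scale factor was identified by \citet[Proposition 1]{XWF}, for the thresholded pilot under stronger growth conditions.

\begin{theorem}\label{pilot}
Suppose Assumptions \ref{a1}--\ref{a3} hold and $\log d=o(n)$. Then $1+c\le\gamma\le C$, and there is a nonrandom $m\times m$ matrix $G$, with $cI\preceq G\preceq CI$, such that w.h.p.
\[
\|\hat\Sigma_0-(BGB^\T+\gamma R)\|_{\max}\lesssim w_n.
\]
Each pilot satisfies $\|\gamma\hat V_S-V_0\|_2\lesssim a_n$ w.h.p., and $\|\hat V_S\Gamma_m\|_2=O_p(n^{-1/2})$.
\end{theorem}

\begin{remark}\label{bias}
Theorem 1 of \citet{XMWF} asserts that $\|\hat\Sigma_0-\Sigma_0\|_{\max}=O_p(w_n)$. This is false. By Theorem \ref{generic}(a) with $\eps=w_n^{1/2}$, the residual of $\hat\Sigma_0$ would approach both $R$ and $\gamma R$ entrywise, whereas $(\gamma-1)\|R\|_{\max}\ge c$. The error arises in their Lemma 5, whose proof bounds a mean of squares by the square of a mean. Likewise, it is $\gamma\hat V_S$, and not $\hat V_S$, that approaches $V_0$. Their Theorem 5 takes the accuracy of the pilot as a hypothesis, so it is not contradicted.
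\end{remark}

\section{Matrix Estimation based on One Tyler Step}
For a symmetric pilot $\hat V$, which may depend on the whole sample, define
\[
\hat\Sigma_T=\frac dn\sum_{i=1}^n\frac{(X_i-\hat\mu)(X_i-\hat\mu)^\T}{(X_i-\hat\mu)^\T\hat V(X_i-\hat\mu)},\qquad
\hat\Sigma_{TP}=\mathcal P(\hat\Sigma_T),\qquad \hat V_T=\mathcal V(\hat\Sigma_T).
\]
The case $\hat V=\hat V_S$ of the following result is Theorem 5 of \citet{XMWF}.

\begin{theorem}\label{main}
Suppose Assumptions \ref{a1}--\ref{a3} hold and $\log d=o(n)$. Let $\hat V$ be a bounded multiple of $\hat V_S$ or, more generally, any symmetric random matrix with
\begin{equation}\label{side}
\|\hat V\Gamma_m\|_2=o_p(1/\log n).
\end{equation}
If $\|\hat V-V_0\|_2=O_p(w_n)$, then, with the sparsity conventions of Section 2.1,
\begin{align*}
\|\hat\Sigma_T-\Sigma_0\|_{\max}&=O_p(w_n),\\
\|\hat\Sigma_{TP}-\Sigma_0\|_{\Sigma_0}&=O_p(d^{1/2}w_n^2+w_n^{1-v}m_d),\\
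\|\hat\Sigma_{TP}^{-1}-V_0\|_2&=O_p(w_n^{1-v}m_d).
\end{align*}
Under Assumption \ref{a4}, for both CLIME and GLASSO,
\[
\|\hat V_T-V_0\|_{\max}=O_p(w_n),\qquad \|\hat V_T-V_0\|_2=O_p(w_n^{1-v}M_d).
\]
\end{theorem}

As usual, the tuning constant must be large relative to the constant hidden in the hypothesis. Precisely, for every $K$ and every fixed ratio $\tau/w_n\ge C(K)$, the five bounds hold with nonrandom constants on the event $\{\|\hat V-V_0\|_2\le Kw_n\}$, outside a set of probability $o(1)$.

\begin{remark}
Condition \eqref{side} is no restriction on the sign pilots, by Theorem \ref{pilot}. If $\log d=o(n/\log^2n)$, it follows for every pilot from $\|\hat V-V_0\|_2=O_p(w_n)$, because $\|V_0\Gamma_m\|_2\lesssim1/d$. In that range the proof of Theorem \ref{main} does not need Theorem \ref{pilot} at all.
\end{remark}

The unknown $\gamma$ disappears when the trace is normalized, as in \citet[Remark 1]{XWF}. This gives a computable estimator with no hypothesis on the pilot's error.

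\begin{proposition}\label{feasible}
Suppose Assumptions \ref{a1}--\ref{a3} hold, $\log d=o(n)$ and $a_n=O(w_n)$. Take $\hat V=\hat V_S$ and replace $\hat\Sigma_T$ by $d\hat\Sigma_T/\tr(\hat\Sigma_T)$. Then the conclusions of Theorem \ref{main} hold, with fixed tuning constants.
\end{proposition}

\section{Conclusion}
The POET-TME rates follow from an entrywise bound on a reweighted average and a deterministic fact about loading matrices. Neither part uses moments of the radius beyond Assumption \ref{a3}, sample splitting, or separation among the spikes. The proof also covers less accurate pilots: if \eqref{side} holds and the pilot error is $O_p(a_n)$ with $a_n\to0$, one replaces $w_n$ by $w_n+a_n$ in the rates, the sparsity conditions and the final tuning parameter.

\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Useful Lemmas}
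All probabilistic statements below are made under Assumptions \ref{a1}--\ref{a3} and $\log d=o(n)$. Thus $d^{-1/2}\le n^{-1/2}=o(w_n)$ and $w_n\to0$.

Translating and rescaling the data changes neither $\hat\Sigma_0$ nor, for a given $\hat V$, the matrix $\hat\Sigma_T$. We may therefore take $\mu=0$ and $\zeta_1=1$. Put $W_i=\Sigma_0^{1/2}U_i$ and $t_i=1/\xi_i$. Then
\begin{gather*}
W_i=t_iX_i,\qquad s_i=\nu_iX_i=W_i/\|W_i\|_2,\qquad \nu_i=t_i/\|W_i\|_2,\\
W_i^\T V_0W_i=1,\qquad \E(dW_iW_i^\T)=\Sigma_0,\qquad \E\|W_i\|_2^2=1,\qquad \|W_i\|_2\ge c.
\end{gather*}
In particular, $\E t_i\ge c\,\E\nu_i=c$. The variables
\[
\sqrt d\,W_{ij},\qquad \sqrt d\,s_{ij},\qquad \|W_i\|_2,\qquad t_i
\]
have bounded sub-Gaussian norms. Indeed, the even moments of the first are at most those of $N(0,\Sigma_{0,jj})$. Next, $|s_{ij}|\lesssim|W_{ij}|$, and $\|W_i\|_2^2$ is the average of the $dW_{ij}^2$. Finally, independence and Jensen's inequality give $\E\nu_i^k=\E t_i^k\,\E\|W_i\|_2^{-k}\ge\E t_i^k$.

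Recall that a product of two sub-Gaussian variables is sub-exponential. Bernstein's inequality \citep[Section 2.8]{Ver} states that an average of $n$ i.i.d.\ variables with sub-exponential norm at most $L$ differs from its mean by more than $Lu$ with probability at most $2e^{-cnu^2}$, for $0<u\le1$.

\begin{lemma}[Reweighting]\label{weights}
Let $(x_i,h_i)\in\mathbb R^N\times[0,\infty)$ be i.i.d., with $N\le d^2$. Suppose that $h_i$ and the coordinates of $x_i$ have bounded sub-exponential norms. For a small constant $c_0>0$, the following holds w.h.p., simultaneously for all $a,b\ge0$ and all $q_1,\dots,q_n$. If
\[
|q_i-1|\le a+bh_i\quad(1\le i\le n),\qquad a+b\log n\le c_0,
\]
then $\min_iq_i\ge1/2$ and
\[
\Big\|\frac1n\sum_i\frac{x_i}{q_i}-\E x_1\Big\|_\infty\lesssim w_n+a+b.
\]
\end{lemma}
\begin{proof}
Let $\bar h_i=\min(h_i,C\log n)$, with $C$ so large that w.h.p.\ $h_i=\bar h_i$ for all $i$. For small $c_0$ we then have $q_i\ge1/2$ and $|q_i^{-1}-1|\le2(a+b\bar h_i)$. The variable $\bar h_i|x_{ij}|$ has bounded mean, by Cauchy--Schwarz, and sub-exponential norm $O(\log n)$. Bernstein's inequality with $u=Cw_n$ and a union bound give, w.h.p.\ for all $j$,
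\[
\Big|\frac1n\sum_ix_{ij}-\E x_{1j}\Big|\lesssim w_n,\qquad
\frac1n\sum_i|x_{ij}|\lesssim1,\qquad
\frac1n\sum_i\bar h_i|x_{ij}|\lesssim1+w_n\log n.
\]
The error is therefore $O(w_n+a+b+bw_n\log n)$, and $b\log n\le c_0$.
\end{proof}

\begin{lemma}[Spatial median]\label{median}
We have $\|\hat\mu\|_2=O_p(n^{-1/2})$, and w.h.p.\ $\sqrt d\,\|\hat\mu\|_\infty\lesssim w_n$.
\end{lemma}
\begin{proof}
Let $f(y)=n^{-1}\sum_i\|X_i-y\|_2$ and $\bar s=n^{-1}\sum_is_i$. For $\|y\|_2\le1$,
\[
\|X_i-y\|_2^2-(r_i-s_i^\T y)^2=y^\T(I-s_is_i^\T)y,\qquad |r_i-s_i^\T y|\le\|X_i-y\|_2\le r_i+1.
\]
Factoring the difference of squares and averaging yields
\[
f(y)-f(0)\ge-\bar s^\T y+\tfrac12y^\T My,\qquad M=\frac1n\sum_i\frac{I-s_is_i^\T}{1+r_i}.
\]
For a unit vector $e$, the variable $p=1-(s_1^\T e)^2\in[0,1]$ is independent of $t_1$ and has mean at least $\psi$. By Cauchy--Schwarz,
\[
e^\T(\E M)e=\E\frac{t_1p}{t_1+\|W_1\|_2}\ge\frac{(\E t_1\,\E p)^2}{\E\{t_1(t_1+\|W_1\|_2)\}}\ge c.
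\]
The quantities $s_i$, $(1+r_i)^{-1}$ and $s_is_i^\T/(1+r_i)$ have Euclidean or Frobenius norm at most one, and $\E s_i=0$. Computing variances gives $\|\bar s\|_2+\|M-\E M\|_2=O_p(n^{-1/2})$. Hence w.h.p.\ $f(y)-f(0)\ge\|y\|_2(c\|y\|_2-\|\bar s\|_2)$ on the unit ball, and this is positive on its boundary. By convexity $\hat\mu$ lies in the ball, so $\|\hat\mu\|_2\le\|\bar s\|_2/c$.

Now put $q_i=\|s_i-\nu_i\hat\mu\|_2$. Lemma \ref{weights} applies with $a=0$, $b=\|\hat\mu\|_2$ and $h_i=\nu_i$. In particular, w.h.p.\ $\hat\mu$ is not a data point, and $\nabla f(\hat\mu)=0$ reads
\[
\Big(\frac1n\sum_i\frac{\nu_i}{q_i}\Big)\sqrt d\,\hat\mu=\frac1n\sum_i\frac{\sqrt d\,s_i}{q_i}.
\]
By that lemma, the bracket is $1+O(w_n)$ and the right side is $O(w_n)$ entrywise.
\end{proof}

We use the two lemmas together in the following form. Let $(y_i,\rho_i)$ be $(W_i,t_i)$ or $(s_i,\nu_i)$, and let $q_i,a,b$ be as in Lemma \ref{weights}, with $h_i$ a function of $X_i$. Then w.h.p.
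\begin{equation}\label{average}
\Big\|\frac dn\sum_i\frac{(y_i-\rho_i\hat\mu)(y_i-\rho_i\hat\mu)^\T}{q_i}-\E(dy_1y_1^\T)\Big\|_{\max}\lesssim w_n+a+b.
\end{equation}
To see this, expand the product and apply Lemma \ref{weights} to $dy_iy_i^\T$, $\sqrt d\rho_iy_i$ and $\rho_i^2$. The last two weighted averages have bounded entries, and each is multiplied by at least one coordinate of $\sqrt d\,\hat\mu$.

The last lemma follows \citet{BL}, \citet{RLZ}, \citet{CLL} and \citet{RWRY}.

\begin{lemma}[Sparse estimation]\label{sparse}
Let $R$ be as in \eqref{model}. Suppose $\hat R\succeq0$ and $\|\hat R-R\|_{\max}\le c_1\tau$, where $\tau\to0$ and $c_1$ is a small enough constant. Then $\|\hat R^\tau-R\|_2\lesssim\tau^{1-v}m_d$. Under Assumption \ref{a4},
\[
\|\Omega\|_\infty\lesssim1,\qquad\|\hat\Omega-\Omega\|_{\max}\lesssim\tau,\qquad\|\hat\Omega-\Omega\|_\infty\lesssim\tau^{1-v}M_d.
\]
\end{lemma}
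\begin{proof}
\emph{Thresholding.} Every entry has error at most $3\tau/2$, and off-diagonal entries with $|R_{jk}|\le\tau/2$ are set to zero. So each off-diagonal error is at most $3\min(|R_{jk}|,\tau)\le3\tau^{1-v}|R_{jk}|^v$. Sum over a row and use $m_d\ge c$.

\emph{CLIME.} The matrix $\Omega$ is feasible and the program separates over columns. Hence no column of $\hat\Omega^1$ has larger $\ell_1$ norm than the same column of $\Omega$. The identity
\[
\hat\Omega^1-\Omega=\Omega\{(\hat R\hat\Omega^1-I)+(R-\hat R)\hat\Omega^1\}
\]
then gives $\|\hat\Omega^1-\Omega\|_{\max}\lesssim\tau$. Symmetrization preserves both properties. Summing the scalar inequality $|\hat x-x|\le|\hat x|-|x|+2\min(|x|,|\hat x-x|)$ over column $k$ bounds its $\ell_1$ error by $2\sum_j\min(|\Omega_{jk}|,C\tau)\lesssim\tau^{1-v}M_d$.

\emph{GLASSO.} Write $D_\cS$ for the vector of entries of $D$ in $\cS$, and recall that $H$ represents $D\mapsto RDR$. From $R\Omega R=R$ we get $\Omega_\cS=(H_{\cS\cS})^{-1}R_\cS$, so $\|\Omega\|_\infty\lesssim1$ by row sparsity.

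The objective is strictly convex and has compact sublevel sets. Let $\tilde\Omega$ minimize it among matrices supported on $\cS$, and put $Y=\tilde\Omega^{-1}-R$. Optimality gives $\|Y_\cS\|_\infty\le(1+c_1)\tau$. For symmetric $D$ supported on $\cS$ with $\|D\|_{\max}\le3\tau\|(H_{\cS\cS})^{-1}\|_\infty$, we have $\|D\|_\infty\lesssim\tau$ and $\Omega+D\succ0$. The Neumann series shows that
\[
N(D)=(\Omega+D)^{-1}-R+RDR\quad\text{satisfies}\quad\|N(D)\|_\infty\lesssim\tau^2.
\]
Thus $D_\cS\mapsto(H_{\cS\cS})^{-1}\{N(D)-Y\}_\cS$ maps this set of matrices into itself. By Brouwer's theorem it has a fixed point $D$, at which $(\Omega+D)^{-1}$ and $\tilde\Omega^{-1}$ agree on $\cS$. Strict concavity of $\log\det$ forces $\tilde\Omega=\Omega+D$. Now $N(D)-Y=RDR$, whence
\[
\{N(D)-Y\}_{\cS^c}=H_{\cS^c\cS}(H_{\cS\cS})^{-1}\{N(D)-Y\}_\cS.
\]
For $c_1\le\alpha/4$, this gives $\|Y_{\cS^c}\|_\infty\le(1-\alpha)(1+c_1)\tau+O(\tau^2)\le(1-c_1)\tau$. So the entries of $\tilde\Omega^{-1}-\hat R$ off $\cS$ have modulus at most $\tau$, which is the remaining optimality condition of the unrestricted problem. Therefore $\hat\Omega=\Omega+D$, and the bounds follow because $M_d\ge c$.
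\end{proof}

\subsection{Proof of Theorem \ref{generic}}
\begin{proof}
\textbf{\emph{Step I. The loadings.}}
The rows of $E=A-BB^\T=(A-\Sigma)+R$ have Euclidean norm $O(\sqrt d\,\eps)$. Hence $\|E\|_2\lesssim d\eps$, and $\lambda_m(A)\ge cd$ by Weyl's inequality. Put $J=\hat\Gamma\hat\Lambda^{-1/2}$ and $Q=B^\T J$, so that $\|J\|_2\lesssim d^{-1/2}$. The identities $AJ=\hat B$ and $J^\T AJ=I$ become
\[
\hat B=BQ+EJ,\qquad Q^\T Q=I-J^\T EJ.
\]
Here $\|EJ\|_{\max}\lesssim\eps$ and $\|J^\T EJ\|_2\lesssim\eps$. The singular values of $Q$ are thus $1+O(\eps)$, so $Q$ is within $O(\eps)$ of an orthogonal matrix $Q_0$. Replacing $B$ by $BQ_0$, which preserves \eqref{model}, we obtain
\[
\hat B=B+\Delta,\qquad\|\Delta\|_{\max}\lesssim\eps.
\]
It follows that $\|\hat R-R\|_{\max}\lesssim\eps$, with a constant independent of $\tau$, so Lemma \ref{sparse} applies. Since $\|\Sigma^{-1/2}B\|_2\le1$ and $\Sigma\succeq cI$,
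\[
\|\mathcal P(A)-\Sigma\|_\Sigma\lesssim d^{-1/2}(\|\Delta\|_F+\|\Delta\|_F^2)+\|\hat R^\tau-R\|_2\lesssim d^{1/2}\eps^2+\eps^{1-v}m_d.
\]
This proves (a).

\noindent\textbf{\emph{Step II. The congruence.}}
Let $T=I+\Delta(B^\T B)^{-1}B^\T$. Then $\hat B=TB$ and $\|T-I\|_2\lesssim\eps$. For any $\tilde R$ with $\|\tilde R-R\|_2\le\eta\to0$,
\[
\hat B\hat B^\T+\tilde R=T(\Sigma+F)T^\T,\qquad F=T^{-1}\tilde R(T^{-1})^\T-R,\qquad\|F\|_2\lesssim\eps+\eta.
\]
Inverting the three factors and using $\Sigma\succeq cI$ gives
\begin{equation}\label{inverse}
\|(\hat B\hat B^\T+\tilde R)^{-1}-\Sigma^{-1}\|_2\lesssim\eps+\eta.
\end{equation}
The choice $\tilde R=\hat R^\tau$ proves (b).

For (c), Lemma \ref{sparse} and $\Omega\succeq cI$ give $\hat\Omega\succeq cI$, $\|\hat\Omega\|_\infty\lesssim1$ and $\|\hat\Omega^{-1}-R\|_2\lesssim\eps^{1-v}M_d$. By the Woodbury identity, $\mathcal V(A)=(\hat B\hat B^\T+\hat\Omega^{-1})^{-1}$, so \eqref{inverse} gives the spectral bound. Finally, $\hat\Omega\hat B$ has bounded entries and $\hat B^\T\hat\Omega\hat B\succeq cdI$, so $\|\mathcal V(A)-\hat\Omega\|_{\max}\lesssim1/d$. In the same way $\|\Sigma^{-1}-\Omega\|_{\max}\lesssim1/d$. The entrywise bound now follows from Lemma \ref{sparse}.
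\end{proof}

\subsection{Proof of Theorem \ref{pilot}}
\begin{proof}
\textbf{\emph{Step I. The target of $\hat\Sigma_0$.}}
Apply \eqref{average} to $(s_i,\nu_i)$ with $q_i=\|s_i-\nu_i\hat\mu\|_2^2$, $a=0$, $b=\|\hat\mu\|_2$ and $h_i=2\nu_i+\nu_i^2$. This gives $\|\hat\Sigma_0-dS\|_{\max}\lesssim w_n$ w.h.p.

Let $\phi(x)=d/\|x\|_2^2$, so that $\|\nabla^2\phi(x)\|_2=6d/\|x\|_2^4$. Note that $s_i$ has the law of $g/\|g\|_2$. Two Gaussian integrations by parts, valid for $d>4$, give
\[
dS=\E\{\phi(g)gg^\T\}=\gamma\Sigma_0+\Sigma_0\Phi\Sigma_0,\qquad\Phi=\E\nabla^2\phi(g).
\]
As $\|g\|_2^2$ dominates $c\chi_d^2$, we have $\gamma\le C$ and $\|\Phi\|_2\lesssim1/d$. Set $G=\gamma I+B^\T\Phi B\preceq CI$ and $\Sigma_*=BGB^\T+\gamma R$. Then
\[
dS-\Sigma_*=BB^\T\Phi R+R\Phi BB^\T+R\Phi R
\]
has spectral norm $O(1)$. Its entries are $O(d^{-1/2})$, since the rows of $BB^\T$ have norm $O(\sqrt d)$. Hence $\|\hat\Sigma_0-\Sigma_*\|_{\max}\lesssim w_n$ w.h.p.

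Both lower bounds follow from Cauchy--Schwarz. First,
\[
(x^\T\Sigma_0x)^2\le(x^\T Sx)\,\E\{(x^\T g)^2\|g\|_2^2\}\le3d\,(x^\T Sx)(x^\T\Sigma_0x).
\]
Thus $dS\succeq\Sigma_0/3$, so $BGB^\T\succeq BB^\T/3-CI$ and $G\succeq I/3-C(B^\T B)^{-1}\succeq I/4$. Second, $Z=\|g\|_2^2/d$ has mean one, bounded third moment and variance $2\tr(\Sigma_0^2)/d^2\ge c$. Therefore
\[
\gamma-1=\E\frac{(Z-1)^2}{Z}\ge\frac{\{\E(Z-1)^2\}^2}{\E\{Z(Z-1)^2\}}\ge c.
\]

\noindent\textbf{\emph{Step II. The pilots.}}
The matrix $\Sigma_*$ satisfies \eqref{model} with loadings $BG^{1/2}$ and residual $\gamma R$. The factor $\gamma$ preserves Assumption \ref{a4} and the orders of $m_d$ and $M_d$. Theorem \ref{generic} therefore gives $\|\hat V_S-\Sigma_*^{-1}\|_2\lesssim a_n$ w.h.p. From $V_0B=(I-V_0R)B(B^\T B)^{-1}$ we get $\|V_0B\|_2\lesssim d^{-1/2}$, and likewise $\|\Sigma_*^{-1}B\|_2\lesssim d^{-1/2}$. So
\[
\|\gamma\Sigma_*^{-1}-V_0\|_2=\|\Sigma_*^{-1}B(\gamma I-G)B^\T V_0\|_2\lesssim1/d,
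\]
which proves $\|\gamma\hat V_S-V_0\|_2\lesssim a_n$.

Centering at $\hat\mu$ moves the $i$th sign by at most $2\nu_i\|\hat\mu\|_2$, and $\E\|n^{-1}\sum_is_is_i^\T-S\|_F^2\le1/n$. Hence
\[
\delta:=\|\hat\Sigma_0-BGB^\T\|_2=O_p(d/\sqrt n),
\]
and $\lambda_{m+1}(\hat\Sigma_0)\le\delta$ by Weyl's inequality. The preceding proof shows that w.h.p.\ $\hat V_S^{-1}=\hat B\hat B^\T+\tilde R$, with $\|\tilde R\|_2$ and $\|\hat V_S\|_2$ bounded. Thus $\|\hat V_S^{-1}-BGB^\T\|_2\le2\delta+C$, and so $\|\hat V_SBGB^\T\|_2\lesssim1+\delta$. Multiplying on the right by the bounded matrix $B(B^\T B)^{-1}G^{-1}B^\T$ gives the same bound for $\hat V_SBB^\T$, and hence for $\hat V_S\Sigma_0$. Finally, $\|\hat V_S\Gamma_m\|_2\le\|\hat V_S\Sigma_0\|_2/\lambda_m(\Sigma_0)=O_p(n^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Bounded multiples of $\hat V_S$ satisfy \eqref{side} by Theorem \ref{pilot}, so we assume \eqref{side}. Put $D=\hat V-V_0$. Fix $K\ge1$, let $\eps=Kw_n$, and work on the event $\{\|D\|_2\le\eps\}$. Multiplying the $i$th numerator and denominator by $t_i^2$ gives
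\[
\hat\Sigma_T=\frac dn\sum_i\frac{(W_i-t_i\hat\mu)(W_i-t_i\hat\mu)^\T}{q_i},\qquad q_i=(W_i-t_i\hat\mu)^\T\hat V(W_i-t_i\hat\mu).
\]
Split $W_i=f_i+e_i$, where $f_i=\Gamma_m\Gamma_m^\T W_i$. Then $\|e_i\|_2^2\le\lambda_{m+1}(\Sigma_0)\le C$, so
\[
|W_i^\T DW_i|=|e_i^\T De_i+(2e_i+f_i)^\T Df_i|\le C\eps+2\|D\Gamma_m\|_2\|W_i\|_2^2.
\]
Since $W_i^\T V_0W_i=1$, $\|\hat V\|_2\lesssim1$ and w.h.p.\ $\|\hat\mu\|_2\le1$, we obtain $|q_i-1|\le a+bh_i$ with
\[
a=C\eps,\qquad b=C(\|D\Gamma_m\|_2+\|\hat\mu\|_2),\qquad h_i=\|W_i\|_2^2+t_i^2.
\]
By Lemma \ref{median}, $b\lesssim\eps$ outside a set of probability $o(1)$. Also $b\log n=o_p(1)$, by \eqref{side} and $\|V_0\Gamma_m\|_2\lesssim1/d$. Lemma \ref{weights} and \eqref{average} now show that, outside a set of probability $o(1)$,
\[
\hat\Sigma_T\succeq0,\qquad\|\hat\Sigma_T-\Sigma_0\|_{\max}\lesssim\eps.
\]
This is the first bound. Theorem \ref{generic} with $A=\hat\Sigma_T$ gives the other four. By hypothesis, the limiting upper probability of $\{\|D\|_2>Kw_n\}$ tends to zero as $K\to\infty$, which completes the proof.
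\end{proof}

\subsection{Proof of Proposition \ref{feasible}}
\begin{proof}
The normalized matrix is unchanged when $\hat V_S$ is replaced by $\gamma\hat V_S$. By Theorem \ref{pilot}, this pilot satisfies \eqref{side}, and $\|\gamma\hat V_S-V_0\|_2\le Kw_n$ w.h.p.\ for one fixed $K$. With this pilot, the preceding proof gives $\hat\Sigma_T\succeq0$ and $\|\hat\Sigma_T-\Sigma_0\|_{\max}\lesssim w_n$ w.h.p. In particular $\tr(\hat\Sigma_T)/d=1+O(w_n)$, so normalization preserves the entrywise bound. Now apply Theorem \ref{generic}.
\end{proof}

\end{document}
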